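\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\X}{\bm X}
\newcommand{\mC}{\mathbf C}
\newcommand{\mK}{\mathbf K}
\newcommand{\mJ}{\mathbf J}
\newcommand{\mG}{\mathbf G}
\newcommand{\mI}{\mathbf I}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\adj}{adj}

\title{Sharp Error Estimates for Bifidelity Physics-Informed Kriging\\ without Condition Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bifidelity physics-informed Kriging replaces the high-fidelity ensemble that defines a Gaussian process prior by a surrogate built from $M_H$ high-fidelity runs. Yang, Zhu and Li bounded the resulting change of the posterior mean. Their constant contains the squared norm of an inverse covariance matrix, and it is undefined once the number $N$ of observations exceeds $M_H$. We replace it by an explicit Lebesgue-type function. The new estimate holds for errors of any size, for singular covariance matrices and for any nugget. For noiseless data its constant is the best possible for each prior and each set of distinct locations. When the locations are chosen from the surrogate alone, the constant in the maximum norm is at most $N+1$, and at most $1+\sqrt{NM_H/(N-M_H)}$ if $N>M_H$. The first value is optimal for $N\le M_H$, and the second is optimal up to an absolute factor. In $L^2$, $4M_H$ observations give absolute constants. We also improve the estimates for the posterior variance and for linear physical constraints.
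\end{abstract}

\section{Introduction}

Gaussian process regression, or Kriging, predicts a field from a few observations by means of a prior mean and covariance. Physics-informed Kriging (PhIK)~\cite{YTT} and its CoKriging variant~\cite{YBTT} take both from an ensemble of simulations of a stochastic model. Since accurate simulations are expensive, Yang, Zhu and Li~\cite{YZL} proposed BiPhIK. It reconstructs the ensemble from many low-fidelity runs and only $M_H$ high-fidelity runs, using the bifidelity method of~\cite{NGX,ZNX}.

Their main estimate~\cite[Theorem 2.1]{YZL} compares the posterior means of PhIK and BiPhIK:
\begin{equation}\label{eq:old}
\|\hat y_H-\hat y_B\|\le C_1\delta_1+C_2\delta_2 .
\end{equation}
Here $\delta_1$ and $\delta_2$ are the errors of the reconstructed realizations in the given norm and in the maximum norm. Their result on physical constraints is deduced from~\eqref{eq:old}. The constant $C_2$ contains $\|\mC_H^{-1}\|_2^2$ and $\|\mC_B^{-1}\|_2$, where $\mC_H$ and $\mC_B$ are the covariance matrices at the $N$ observation locations. Since $\mC_B$ has rank at most $M_H$, the estimate is undefined for $N>M_H$. For smaller $N$ it deteriorates when the covariance eigenvalues decay quickly, which is the very situation that makes a small $M_H$ sufficient.

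Related estimates have been obtained in several settings. These include (a) continuity bounds for the Kalman update and for regularized kernel methods~\cite{KM,AS,SW,CXZ}, and recent bounds based on square roots of possibly singular prior covariances~\cite{KL,LSU}; (b) Wedin's perturbation theory for pseudoinverses~\cite{Wedin}; and (c) stability bounds for interpolation and least squares at maximum-volume points~\cite{KST,OZ}, at points found by spectral sparsification~\cite{BSS,DC,KPUU}, and at volume-sampled points~\cite{DW}. The bounds in (a) involve the inverse of the noise covariance or of the regularization parameter, and those in (b) involve a smallest singular value. The bounds in (c) have no such factor, but they keep the approximation space fixed and perturb only the data.

In this work, we determine the sensitivity of Kriging to a change of the ensemble, and hence of the kernel itself. The central result is that the first-order condition number of this problem is a valid constant for perturbations of every size (Theorems~\ref{thm:main} and~\ref{thm:sharp}). We then show that the sampling rules in (c) control this constant, uniformly in the spectrum of the covariance and in the nugget. For instance, let $N\ge4M_H$ and let the data follow the PhIK prior. With suitable locations and an ensemble of size $M$, estimate~\eqref{eq:old} becomes
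\[
\big(\E\|\hat y_H-\hat y_B\|_{L^2}^2\big)^{1/2}\le\sqrt{\tfrac M{M-1}}\,\big(\delta_1+2\sqrt2\,\delta_2\big).
\]
With random locations, $\delta_2$ can be removed altogether, at the price of a factor $\sqrt{2(N+1)}$ on $\delta_1$. The sampling rules are taken from the works cited. What is new is the perturbation inequality, its exactness, and the resulting upper and lower bounds for a change of prior.

\section{Methodology}

We first fix the notation for PhIK and BiPhIK. We then give the error estimate for arbitrary locations, its consequences for well-chosen locations, and the estimate for physical constraints.

\subsection{PhIK and BiPhIK}

Let $D$ be a compact subset of a Euclidean space, possibly a finite grid. Let $\mathbb V$ be a space of continuous functions on $D$ with a norm $\|\cdot\|$. The Euclidean norm is written $|\cdot|$. We are given low-fidelity realizations $u_L^m$ and high-fidelity realizations $u_H^m\in\mathbb V$, where $1\le m\le M$ and $M\ge2$. The bifidelity method selects an index set $\gamma$ of size $M_H$ by pivoted Cholesky factorization of the low-fidelity Gramian. If $\sum_{j\in\gamma}c^m_ju_L^j$ is the projection of $u_L^m$ on the span of the selected realizations, it sets $u_B^m=\sum_{j\in\gamma}c^m_ju_H^j$.

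For $F\in\{H,B\}$, put
\[
\mu_F=\frac1M\sum_m u_F^m,\qquad
k_F(\x,\x')=\frac1{M-1}\sum_m(u_F^m-\mu_F)(\x)\,(u_F^m-\mu_F)(\x'),\qquad
\beta=\sqrt{\frac M{M-1}}.
\]
The data $\y\in\R^N$ are observed at $\X=(\x^{(1)},\dots,\x^{(N)})\in D^N$, where repetitions are allowed. Let $\bm\mu_F=\mu_F(\X)$, $\mC_F=k_F(\X,\X)$ and $\mK_F=\mC_F+\alpha\mI$, with a nugget $\alpha\ge0$. The posterior mean is
\[
\hat y_F=\mu_F+k_F(\cdot,\X)\,\mK_F^{+}(\y-\bm\mu_F),
\]
where $+$ denotes the pseudoinverse. The theorems of~\cite{YZL} concern $\alpha=0$ and invertible $\mC_H$, $\mC_B$.

For a linear functional $\phi$ on $\mathbb V$, let $\sigma_F^2(\phi)$ be the sample variance of the numbers $\phi(u_F^m)$, and let $\bm c_F(\phi)=\phi(k_F(\X,\cdot))\in\R^N$. The Kriging weights and the posterior variance are
\[
\lambda_F(\phi)=\mK_F^+\bm c_F(\phi),\qquad \hat s_F^2(\phi)=\sigma_F^2(\phi)-\bm c_F(\phi)^\top\lambda_F(\phi).
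\]
We write $\x$ in place of $\phi$ for evaluation at $\x$. The errors of the ensemble are
\[
\delta_1=\max_m\|u_H^m-u_B^m\|,\qquad \delta_2=\max_m\|u_H^m-u_B^m\|_\infty,\qquad
\delta(\phi)^2=\frac1M\sum_m|\phi(u_H^m-u_B^m)|^2,
\]
and $\bar\delta=\sup_{\x}\delta(\x)\le\delta_2$. The size of the data is measured by
\[
R_F^2=1+\beta^2(\y-\bm\mu_F)^\top\mK_F^+(\y-\bm\mu_F).
\]
We call $\y$ \emph{admissible} if $\y-\bm\mu_H$ is in the range of $\mK_H$. This is automatic when $\mK_H$ is invertible. By \emph{model data} we mean a random $\y$ with mean $\bm\mu_H$ and covariance $\mK_H$, as the PhIK model assumes.

Finally, $k_B(\x,\x')=\psi(\x)^\top\psi(\x')$ for a basis $\psi=(\psi_1,\dots,\psi_r)^\top$ of $\spn\{u_B^m-\mu_B\}$. Its size satisfies $r\le M_H$, and we assume $r\ge1$. We set $\mJ=\alpha\mI+\sum_n\psi(\x^{(n)})\psi(\x^{(n)})^\top$.

\subsection{Error estimate}

The quantity to be estimated is
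\[
\cE(\phi)=\sup_{\y\text{ admissible}}\frac{|\phi(\hat y_H)-\phi(\hat y_B)|}{R_H}.
\]
It is governed by
\begin{equation}\label{eq:kappa}
\kappa_F(\phi)=\sup_{z^\top\mK_Fz\le1}\ \sum_{n=1}^N\sqrt{\lambda_{F,n}(\phi)^2+\hat s_F^2(\phi)\,z_n^2}.
\end{equation}
If $\hat s_F(\phi)=0$, this is the Lebesgue function $\|\lambda_F(\phi)\|_1$. It is infinite exactly when $\mK_F$ is singular and $\hat s_F(\phi)>0$. Put
\[
\Lambda_F=\kappa_F\quad(\alpha=0),\qquad \Lambda_F=\min\big\{\kappa_F,\ \hat s_F\sqrt{N/\alpha}\big\}\quad(\alpha>0),
\]
and let $\Lambda_F^*$ be the supremum of $\Lambda_F(\phi)$ over functionals of norm at most one. Note that $\Lambda_B$ requires no further high-fidelity run.

\begin{thm}\label{thm:main}
For all $\X$, all $\alpha\ge0$ and all $\phi$ with $\Lambda_B(\phi)<\infty$,
\begin{align}
\cE(\phi)&\le\delta(\phi)+\Lambda_B(\phi)\,\bar\delta,\label{eq:mean}\\
|\hat s_H(\phi)-\hat s_B(\phi)|&\le\beta\big(\delta(\phi)+\Lambda_B(\phi)\,\bar\delta\big).\label{eq:sd}
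\end{align}
In particular, if $\Lambda_B^*<\infty$, then for every admissible $\y$,
\begin{equation}\label{eq:norm}
\|\hat y_H-\hat y_B\|\le R_H\big(\delta_1+\Lambda_B^*\,\delta_2\big).
\end{equation}
For model data, $\E|\phi(\hat y_H)-\phi(\hat y_B)|^2\le\beta^2\cE(\phi)^2$. All these statements remain true when $H$ and $B$ are interchanged throughout, including in the definitions.
\end{thm}

The next theorem shows that~\eqref{eq:kappa} is the exact constant. Take $\mathbb V=C(D)$, and fix a continuous mean $\mu$ and a continuous covariance $k$ of rank $r$. Let $\mathfrak M$ be the class of pairs of low- and high-fidelity ensembles, of any size $M$, for which $\mu_B=\mu$, $k_B=k$, $\bar\delta>0$ and $M_H\le r+1$. If $\mu=0$, we require $M_H=r$.

\begin{thm}\label{thm:sharp}
Let $\alpha=0$, let $\x^*,\x^{(1)},\dots,\x^{(N)}$ be distinct, and let $k(\X,\X)\neq0$. Then
\[
\sup_{\mathfrak M}\frac{\cE(\x^*)}{\bar\delta}=1+\kappa_B(\x^*).
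\]
With $\delta_2$ in place of $\bar\delta$, the supremum is unchanged if $\hat s_B(\x^*)=0$, and it is always at least $(1+\kappa_B(\x^*))/\sqrt2$. If $k(\X,\X)$ is invertible, these lower bounds persist when $\hat y_B(\x^*)$ is replaced by any function of $\y$, the low-fidelity ensemble and $\{u_H^j\}_{j\in\gamma}$.
\end{thm}

Both theorems are proved in Appendix~\ref{app:main}.

Theorem~\ref{thm:main} implies~\eqref{eq:old} whenever the latter is defined. To see this, let $\alpha=0$ and write $\iota_F^2=\|\mC_F^{-1}\|_2$, $S_F^2=\tr\mC_F$, $Y=|\y-\bm\mu_B|$ and $\sigma^2=(M-1)^{-1}\sum_m\|u_H^m-\mu_H\|^2$. The constants of~\cite{YZL} are
\[
C_1=1+2\beta\sqrt N S_B\iota_B^2Y,\qquad
C_2=\sqrt N\sigma\Big\{S_H\iota_H^2+2\beta S_H\sqrt{2(S_H^2+S_B^2)}\,\iota_H^4Y+2\beta\iota_B^2Y\Big\}.
\]
Since $\lambda_H^\top\mC_H\lambda_H+\hat s_H^2=\sigma_H^2$, the Cauchy--Schwarz inequality gives $\kappa_H(\phi)\le\sqrt N\iota_H\sigma_H(\phi)$. The interchanged form of~\eqref{eq:norm} therefore yields
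\[
\|\hat y_H-\hat y_B\|\le(1+\beta\iota_BY)\big(\delta_1+\sqrt N\sigma\iota_H\delta_2\big).
\]
This is at most $C_1\delta_1+C_2\delta_2$, because $S_F\iota_F\ge1$ and hence $2\iota_H\iota_B\le S_H^2\iota_H^4+\iota_B^2$. Likewise, multiplying the interchanged form of~\eqref{eq:sd} by $\hat s_H+\hat s_B$ gives a variance estimate that is linear in $\iota_H$, whereas \cite[Theorem 2.2]{YZL} contains $\iota_H^4$.

\subsection{Choice of observation locations}

We now choose $\X$ using only $k_B$ and $\alpha$. Define the volume $\mathcal V(\X)=\det\mK_B$ if $N\le r$, and $\mathcal V(\X)=\det\mJ$ if $N>r$. Define also
\[
\Theta(N,r)=N\quad(N\le r),\qquad \Theta(N,r)=\sqrt{\frac{Nr}{N-r}}\quad(N>r).
\]
This function is nondecreasing in $r$, and it is at most $\sqrt{2r}$ for $N\ge2r$.

\begin{thm}\label{thm:sup}
Let $\alpha\ge0$ and $\mathcal V(\X)>0$. If no replacement of a single location by $\x$ increases $\mathcal V$, then $\Lambda_B(\x)\le\Theta(N,r)$. Consequently, if $\X$ maximizes $\mathcal V$ over $D^N$, or merely under single replacements, then for every admissible $\y$,
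\[
\|\hat y_H-\hat y_B\|_\infty\le\big(1+\Theta(N,M_H)\big)R_H\,\delta_2,\qquad
\|\hat s_H-\hat s_B\|_\infty\le\big(1+\Theta(N,M_H)\big)\beta\,\delta_2 .
\]
\end{thm}

On a finite grid, maximizing over distinct locations gives the same bounds at all unobserved points. Section~\ref{sec:ex} contains matching lower bounds.

\begin{thm}\label{thm:l2}
Let $\alpha\ge0$, and let $\|\cdot\|$ be the norm of $L^2(\nu)$ for a probability measure $\nu$ with support $D$.
\begin{enumerate}
\item[(a)] Let $\theta_1,\dots,\theta_r$ be the eigenvalues of $\mG=\int\psi\psi^\top d\nu$, and let $r_\alpha=\sum_j\theta_j/(\theta_j+\alpha/N)\le M_H$. If $N>r_\alpha$, one can select $\X$, one point at a time, so that $\Lambda_B^*\le c:=(1-\sqrt{r_\alpha/N})^{-1}$. For admissible data and for model data, respectively,
\[
\|\hat y_H-\hat y_B\|\le R_H(\delta_1+c\,\delta_2),\qquad
\big(\E\|\hat y_H-\hat y_B\|^2\big)^{1/2}\le\beta\big(\delta_1+\sqrt2\,c\,\delta_2\big).
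\]
In particular, $c\le2$ when $N\ge4M_H$.
\item[(b)] Suppose $\alpha>0$ or $N\le r$. Draw $\X$ with density proportional to $\det\mK_B$ with respect to $\nu^{\otimes N}$. Then the function $\x\mapsto\cE(\x)$ satisfies
\[
\|\hat y_H-\hat y_B\|\le R_H\|\cE\|\ \text{ for all admissible }\y,\qquad
\E_{\X}\|\cE\|^2\le2(N+1)\,\delta_1^2 .
\]
\end{enumerate}
\end{thm}

For $\alpha=0$, the law in (b) is continuous volume sampling~\cite{BBC}. The constant $c$ and the factor $N+1$ have counterparts for least squares in a fixed space, in~\cite{DC} and~\cite{DW} respectively.

The adaptive sampling used in~\cite{YZL} adds each new location at a maximum of $\hat s_B$. With enough such locations, the nugget enters only through a logarithm.

\begin{thm}\label{thm:greedy}
Let $\alpha>0$, $\Delta_B=\sup_{\x}\sigma_B(\x)$ and $\ell=M_H\ln\big(1+N\Delta_B^2/(\alpha M_H)\big)$. If the last $N_1\ge\max\{N/2,\ell\}$ locations were added by this rule, then $\Lambda_B(\x)\le2\sqrt\ell$ for all $\x\in D$.
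\end{thm}

These three theorems are proved in Appendix~\ref{app:design}.

\subsection{Physical constraints}

\begin{thm}\label{thm:constr}
Let $\cL$ be a linear operator from $\mathbb V$ to a normed space, with norm $M_\cL$. Assume that $\|\cL u_H^m-g\|\le\epsilon$ for all $m$. Then for all $\X$, $\y$ and $\alpha\ge0$,
\[
\|\cL\hat y_B-g\|\le\min\big\{R_B(\epsilon+M_\cL\delta_1),\ \ R_H\epsilon+M_\cL\|\hat y_H-\hat y_B\|\big\}.
\]
\end{thm}

\begin{proof}
Let $a=\mK_F^+(\y-\bm\mu_F)$. Then $\hat y_F=\sum_m\pi_mu_F^m$, where
\[
\pi_m=\frac1M+\frac{a^\top(u_F^m(\X)-\bm\mu_F)}{M-1},\qquad \sum_m\pi_m=1,\qquad M\sum_m\pi_m^2=1+\beta^2a^\top\mC_Fa\le R_F^2 .
\]
Thus $\sum_m|\pi_m|\le R_F$, and so $\|\cL\hat y_F-g\|\le R_F\max_m\|\cL u_F^m-g\|$. The case $F=B$ gives the first bound. The case $F=H$ and the triangle inequality give the second.
\end{proof}

The first bound does not involve $\delta_2$ or $\mC_H$. The second implies \cite[Theorem 2.3]{YZL}, since $R_H\le1+\beta S_H\iota_H^2|\y-\bm\mu_H|$.

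\section{Examples}\label{sec:ex}

Three examples show that no choice of distinct locations improves on Theorem~\ref{thm:sup} by more than an absolute factor. Together they prove the following statement.

\begin{thm}\label{thm:lower}
Let $N,r\ge1$, $\alpha=0$ and $\mu=0$. There are a finite set $D$ with more than $N$ points and a covariance $k$ of rank at most $r$ such that any $N$ distinct locations leave an unobserved point $\x^*$ with
\[
\sup_{\mathfrak M}\frac{\cE(\x^*)}{\delta_2}\ge
\begin{cases}N+1,&N\le r,\\ \Theta(N,r)/8,&N>r.\end{cases}
\]
\end{thm}

In each example $\mC_B\ne0$, so Theorem~\ref{thm:sharp} applies. If $N>r$, then $\mC_B$ is singular, and the supremum is infinite at any unobserved point where $\hat s_B>0$. In that case we may therefore assume that $\hat s_B$ vanishes at all unobserved points. Where it vanishes, the supremum equals $1+\|\lambda_B(\x^*)\|_1$.

\subsection{One conservation law: $N\le r$}

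Let $D$ have $N+1$ points, and let $\psi_1,\dots,\psi_N$ be any basis of the functions with zero sum. At the unobserved point, $\hat s_B=0$ and $\lambda_B=(-1,\dots,-1)^\top$. The supremum is therefore $N+1$, although $\|\mC_B^{-1}\|_2$ can be made arbitrarily large by the choice of basis.

In the proof of Theorem~\ref{thm:sharp} we may here choose $z$, for each $\X$, so that $\sum_nz_n\psi(\x^{(n)})$ is the first coordinate vector. Then all the vectors $g_n$ in that proof are equal, and the ensembles constructed there do not depend on $\X$. Let $\nu$ be uniform and $\varepsilon>0$. It follows that one pair of ensembles has $\|\cE\|^2\ge(N+1-\varepsilon)\delta_1^2$ for all choices of distinct locations. Thus Theorem~\ref{thm:l2}(b) is optimal for $N\le M_H$, up to the factor $2$.

\subsection{Several conservation laws: $r<N<2r$}

Again let $D$ have $N+1$ points. Put $j=N+1-r$, so that $2j\le N+1$. Let $\mathbf O$ be an orthogonal $j\times j$ matrix with entries bounded by $\sqrt{2/j}$, such as the discrete cosine transform. For $v\in\R^j$, repeat the block $(v,\mathbf Ov)$ periodically until $N+1$ entries are filled. These vectors form a $j$-dimensional space $\mathcal Z\subset\R^D$.

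There are at least $(N+1)/(4j)$ complete blocks. Moreover, $\|\mathbf Ov\|_\infty\le\sqrt{2/j}\,\|v\|_1$ and $\|v\|_\infty\le\sqrt{2/j}\,\|\mathbf Ov\|_1$. Hence
\[
\|\zeta\|_1\ge\frac{N+1}{4\sqrt{2j}}\,\|\zeta\|_\infty\ge\frac{\Theta(N,r)}8\,\|\zeta\|_\infty\qquad(\zeta\in\mathcal Z),
\]
where we used $j\le2(N-r)$. Let $\psi_1,\dots,\psi_r$ be a basis of $\mathcal Z^\perp$. If $\hat s_B(\x^*)=0$, then $\psi(\x^*)=\sum_n\lambda_{B,n}\psi(\x^{(n)})$. The vector with entry $1$ at $\x^*$ and entry $-\lambda_{B,n}$ at $\x^{(n)}$ then lies in $\mathcal Z$, so $1+\|\lambda_B\|_1\ge\Theta(N,r)/8$.

\subsection{Linear functions on a cube: $N\ge2r$}

Let $D=\{\pm1\}^r\times\{0,\dots,N\}$ and $\psi(\xi,i)=\xi$. Every sign vector $\xi$ occurs at an unobserved point. Since $\hat s_B$ vanishes there, the observed vectors $\xi_1,\dots,\xi_N$ span $\R^r$. The weights are $\lambda_{B,n}=f_n\cdot\xi$ with $f_n=\mJ^{-1}\xi_n$, and $r=\sum_nf_n\cdot\xi_n\le\sqrt r\sum_n|f_n|$. By Khintchine's inequality, the average of $|f\cdot\xi|$ over sign vectors is at least $|f|/\sqrt3$. Hence some unobserved point has $\|\lambda_B\|_1\ge\sqrt{r/3}\ge\Theta(N,r)/\sqrt6$. This completes the proof of Theorem~\ref{thm:lower}.

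\section{Conclusion}

The amplification of the ensemble error in BiPhIK is described by the function~\eqref{eq:kappa}, which is determined by the bifidelity ensemble. For well-chosen locations, the amplification is bounded in terms of $N$ and $M_H$ alone, however small the nugget and the covariance eigenvalues are. The data enter through the factor $R_H$. It is replaced by $\beta\le\sqrt2$ in the root mean square for model data, but it can be large for data that the high-fidelity model explains poorly.

Two questions are left open. Our upper bounds allow any nugget, but exactness is proved only for $\alpha=0$. We also do not treat the CoKriging variant of~\cite{YZL}, in which the hyperparameters of a discrepancy process are refitted for each ensemble.

\appendix

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:sharp}}\label{app:main}

Fix $\phi$, and write $\lambda=\lambda_B(\phi)$, $s=\hat s_B(\phi)$ and $d=\phi(\hat y_H)-\phi(\hat y_B)$. Let $\phi_0=\phi$, and let $\phi_n$ be evaluation at $\x^{(n)}$. Sums over $n$ run from $1$ to $N$ unless stated otherwise. Let $\bm i_1,\dots,\bm i_N$ be the coordinate vectors of $\R^N$, and let $\bm i_0=0$. For $0\le n\le N$, define the following vectors in $\R^M\oplus\R^N$:
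\begin{align*}
h_n&=\Big(\frac{(\phi_n(u_H^m-\mu_H))_m}{\sqrt{M-1}},\ \sqrt\alpha\,\bm i_n\Big),&
b_n&=\Big(\frac{(\phi_n(u_B^m-\mu_B))_m}{\sqrt{M-1}},\ \sqrt\alpha\,\bm i_n\Big),\\
e_n&=\Big(\frac{(\phi_n(u_H^m-u_B^m))_m}{\sqrt{M-1}},\ 0\Big),&
o&=\Big(\frac{\sqrt{M-1}}M\,\bm1,\ 0\Big).
\end{align*}
All $h_n$ and $b_n$ lie in $\mathcal W=o^\perp$, and $h_n-b_n$ is the orthogonal projection of $e_n$ on $\mathcal W$. Moreover,
\[
|o|=1/\beta,\qquad e_n\cdot o=\phi_n(\mu_H-\mu_B),\qquad |e_0|=\beta\delta(\phi),\qquad |e_n|\le\beta\bar\delta\quad(n\ge1).
\]
The Gram matrix of $b_1,\dots,b_N$ is $\mK_B$, and $(b_0\cdot b_n)_n=\bm c_B(\phi)$. Hence
\[
\rho=b_0-\sum_n\lambda_nb_n
\]
is orthogonal to $\mathcal B=\spn\{b_1,\dots,b_N\}$, and $|\rho|=s$. In the same way, $\hat s_H(\phi)$ is the distance from $h_0$ to $\spn\{h_1,\dots,h_N\}$. For admissible data $\y=\bm\mu_H+\mK_Ha$, put
\[
w=\sum_na_nh_n,\qquad \omega=o+w,\qquad\text{so that}\quad\beta|\omega|=R_H .
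\]

We need three lemmas. The first is a form of Wedin's decomposition~\cite{Wedin} that includes the mean and the nugget.

\begin{lem}\label{lem:id}
For admissible data,
\begin{equation}\label{eq:id}
d=\Big(e_0-\sum_n\lambda_ne_n\Big)\cdot\omega+\rho\cdot w,\qquad \rho\cdot w=\sum_na_n\,\rho\cdot e_n .
\end{equation}
\end{lem}

\begin{proof}
We have $\phi(\hat y_H)=\phi(\mu_H)+h_0\cdot w$ and $(\y-\bm\mu_B)_n=h_n\cdot w+e_n\cdot o$. Therefore
\[
d=\Big(e_0-\sum_n\lambda_ne_n\Big)\cdot o+\Big(h_0-\sum_n\lambda_nh_n\Big)\cdot w .
\]
Since $w\in\mathcal W$, we may replace each $h_n$ by $b_n+e_n$ in the last product. This gives the first identity. For the second, $\rho\in\mathcal W$ and $\rho\perp\mathcal B$ imply $\rho\cdot h_n=\rho\cdot e_n$ for $n\ge1$.
\end{proof}

The coefficients $a_n$ involve the inverse of $\mK_H$. The next lemma, which is the main step, eliminates them without any smallness assumption.

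\begin{lem}\label{lem:key}
Suppose $\mK_B$ is invertible. For admissible data there are $z\in\R^N$ and $q\in\mathcal W$ such that
\[
z^\top\mK_Bz=1,\qquad q\perp\omega,\qquad |q|\le s|\omega|,\qquad \rho\cdot w=\sum_nz_n\,e_n\cdot q .
\]
\end{lem}

\begin{proof}
Choose an $N$-dimensional space $\mathcal H\subset\mathcal W$ that contains $h_1,\dots,h_N$. Since $\dim\mathcal B=N$ as well, the orthogonal projections satisfy
\[
\vartheta:=\|(\mI-P_{\mathcal B})P_{\mathcal H}\|_2=\|(\mI-P_{\mathcal H})P_{\mathcal B}\|_2 .
\]
Indeed, if the columns of $U$ and $V$ are orthonormal bases of the two spaces, both norms have square $1-\sigma_{\min}(U^\top V)^2$. As $w\in\mathcal H$ and $\rho\perp\mathcal B$, we get $|\rho\cdot w|\le s\vartheta|w|$.

Choose a unit vector $p=\sum_nz_nb_n$ with $|(\mI-P_{\mathcal H})p|=\vartheta$. If $\vartheta=0$, take $q=0$. Otherwise take
\[
q=-\frac{\rho\cdot w}{\vartheta^2}\,(\mI-P_{\mathcal H})p .
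\]
Then $|q|\le s|w|$, and $q$ is orthogonal to $o$ and to $\mathcal H$. Hence $q\perp\omega$ and $e_n\cdot q=(h_n-b_n)\cdot q=-b_n\cdot q$ for $n\ge1$. Summing gives $\sum_nz_ne_n\cdot q=-p\cdot q=\rho\cdot w$.
\end{proof}

\begin{lem}\label{lem:tau}
Suppose $\mJ$ is invertible, and put
\[
\tau(\phi)^2=\phi(\psi)^\top\mJ^{-1}\phi(\psi),\qquad Q^2=\sum_n(e_n\cdot\omega)^2+\alpha\Big|\sum_na_ne_n\Big|^2 .
\]
Then $s^2=\alpha\tau(\phi)^2$ and $\Lambda_B(\phi)\le\sqrt N\tau(\phi)$. For admissible data,
\begin{equation}\label{eq:Q}
|d|\le|e_0\cdot\omega|+\tau(\phi)\,Q,\qquad Q\le\sqrt N\,\bar\delta\,R_H .
\end{equation}
\end{lem}

\begin{proof}
Let $\Psi$ have rows $\psi(\x^{(n)})^\top$. Then $\lambda=(\Psi\Psi^\top+\alpha\mI)^+\Psi\phi(\psi)=\Psi\mJ^{-1}\phi(\psi)$, which gives $s^2=\alpha\tau^2$. If $\alpha=0$, then $\rho=0$ and $|\lambda|=\tau$. The bound on $\Lambda_B$ follows in both cases, and so does the first inequality in~\eqref{eq:Q} for $\alpha=0$.

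If $\alpha>0$, write $\rho=(\rho',-\sqrt\alpha\lambda)$, so that $|\lambda|^2+|\rho'|^2/\alpha=\tau^2$. The second block of each $e_n$ is zero, so~\eqref{eq:id} gives
\[
|d-e_0\cdot\omega|\le|\lambda|\Big(\sum_n(e_n\cdot\omega)^2\Big)^{1/2}+|\rho'|\,\Big|\sum_na_ne_n\Big|\le\tau Q .
\]
Finally, write $\omega=(\omega',\sqrt\alpha a)$. Then $Q^2\le(|\omega'|^2+\alpha|a|^2)\sum_n|e_n|^2\le N\beta^2\bar\delta^2|\omega|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Posterior mean.} If $\mK_B$ is invertible, Lemmas~\ref{lem:id} and~\ref{lem:key} give
\[
d=e_0\cdot\omega+\sum_ne_n\cdot(z_nq-\lambda_n\omega),\qquad |z_nq-\lambda_n\omega|\le|\omega|\sqrt{\lambda_n^2+s^2z_n^2}.
\]
Hence $|d|\le R_H(\delta(\phi)+\kappa_B(\phi)\bar\delta)$. If $\mK_B$ is singular and $\kappa_B(\phi)<\infty$, then $\rho=0$, and the same bound follows from~\eqref{eq:id}. If $\alpha>0$, Lemma~\ref{lem:tau} gives the bound with $s\sqrt{N/\alpha}$ in place of $\kappa_B(\phi)$. This proves~\eqref{eq:mean}. Taking the supremum over functionals of norm at most one gives~\eqref{eq:norm}.

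\emph{Model data.} Such data are almost surely admissible. Moreover, $\E w=0$ and $\E ww^\top$ is the projection on $\spn\{h_1,\dots,h_N\}$. Since $|o|\le1$,
\begin{equation}\label{eq:cov}
\E\,\omega\omega^\top\preceq P\preceq\mI,
\end{equation}
where $P$ is the projection on $\spn\{o,h_1,\dots,h_N\}$. By~\eqref{eq:id}, $d=f\cdot\omega$ with $f=e_0-\sum_n\lambda_ne_n+\rho$. The multiples of the possible vectors $\omega$ are dense in the range of $P$. Thus $\beta\cE(\phi)=|Pf|$, and $\E d^2\le\beta^2\cE(\phi)^2$.

\emph{Posterior standard deviation.} Write $s_H=\hat s_H(\phi)$. We have $\|\lambda\|_1\le\Lambda_B(\phi)$, by~\eqref{eq:kappa} and because $\sqrt\alpha|\lambda|\le|\rho|=s$. Therefore
\begin{equation}\label{eq:up}
s_H\le\Big|h_0-\sum_n\lambda_nh_n\Big|\le s+|e_0|+\beta\bar\delta\,\Lambda_B(\phi).
\end{equation}
It remains to bound $s-s_H$ when $s>s_H$. If $\alpha>0$, then~\eqref{eq:up} with $H$ and $B$ interchanged gives
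\[
s-s_H\le|e_0|+\beta\bar\delta\,s_H\sqrt{N/\alpha}\le|e_0|+\beta\bar\delta\,s\sqrt{N/\alpha}.
\]
Now let $\alpha\ge0$ and $\kappa_B(\phi)<\infty$. Since $s>0$, the vectors $b_0,\dots,b_N$ are independent. Their span thus contains a unit vector $v$ orthogonal to $h_1,\dots,h_N$. It satisfies $|v\cdot b_0|\le s_H+|e_0|$, and $|v\cdot b_n|\le\beta\bar\delta$ for $n\ge1$. Write $v=c_1\rho/s+c_2\sum_nz_nb_n$, with $z^\top\mK_Bz=1$ and $c_1^2+c_2^2=1$. Then
\[
s=s\,v\cdot v=c_1\,v\cdot b_0+\sum_n(c_2sz_n-c_1\lambda_n)\,v\cdot b_n\le s_H+|e_0|+\beta\bar\delta\,\kappa_B(\phi).
\]
This proves~\eqref{eq:sd}. No step used the way in which $u_B^m$ was generated, so $H$ and $B$ may be interchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bounds follow from~\eqref{eq:mean}. For the lower bounds, let $\phi$ be evaluation at $\x^{(0)}=\x^*$, and let $\mC=k(\X,\X)$. Since $\alpha=0$, we drop the second block of all vectors. Since $\mC\ne0$, the supremum in~\eqref{eq:kappa} may be restricted to $z^\top\mC z=1$. Fix such a $z$.

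\emph{The ensembles.} Write $k(\x,\x')=\psi(\x)^\top\psi(\x')$. The vectors $\sum_nz_n\psi(\x^{(n)})$ and $\psi(\x^*)-\sum_n\lambda_n\psi(\x^{(n)})$ are orthogonal and have lengths $1$ and $s$. After an orthogonal change of $\psi$, the former is the first coordinate vector and, if $s>0$, the latter is $s$ times the second. Let $M$ be a large multiple of $2^r$, let $\xi^m$ take each value in $\{\pm1\}^r$ equally often, and set
\[
u_L^m=\mu+\beta^{-1}\xi^m\cdot\psi .
\]
This ensemble has mean $\mu$ and covariance $k$. Let $M_H$ be the dimension of its span, which is at most $r+1$ and equals $r$ if $\mu=0$. The selected realizations form a basis of the span. Hence $u_B^m=u_L^m$ for all $m$, provided that $u_H^j=u_L^j$ for $j\in\gamma$. In that case
\[
p:=\sum_nz_nb_n=M^{-1/2}(\xi_1^m)_m,\qquad \rho=sM^{-1/2}(\xi_2^m)_m\quad(\rho=0\text{ if }s=0).
\]

Put $g_0=p$ and $g_n=z_n\rho-\lambda_np$ for $n\ge1$. Let $\eta_n$ be $g_n/|g_n|$ with the entries indexed by $\gamma$ set to zero, and let $\eta_n=0$ if $g_n=0$. The entries of $g_n/|g_n|$ are bounded by $\sqrt{2/M}$. Therefore
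\begin{equation}\label{eq:Sigma}
\Sigma:=\sum_{n=0}^N\eta_n\cdot g_n\longrightarrow1+\sum_{n=1}^N\sqrt{\lambda_n^2+s^2z_n^2}\qquad(M\to\infty).
\end{equation}
Choose continuous functions $\chi_0,\dots,\chi_N:D\to[0,1]$ with disjoint supports and $\chi_n(\x^{(n)})=1$. For $t\ne0$, define
\[
u_H^m=u_L^m+t\sqrt{M-1}\sum_{n=0}^N(\eta_n)_m\,\chi_n .
\]
This pair belongs to $\mathfrak M$, and it has $e_n=t\eta_n$ and $\bar\delta\le|t|/\beta$.

\emph{The lower bound for $\bar\delta$.} Take $a=Tz$, so that $w=T(p+O(t))$. By~\eqref{eq:id},
\[
\cE(\x^*)\ge\lim_{T\to\infty}\frac{|d|}{R_H}=\frac{|t\Sigma|}{\beta}+O(t^2).
\]
Let $t\to0$, then $M\to\infty$, and finally take the supremum over $z$.

\emph{The lower bound for $\delta_2$.} Replace $g_n/|g_n|$ by whichever of $\pm p$ and $\pm\rho/s$ has the largest inner product with $g_n$, using only $\pm p$ if $s=0$. These vectors have entries $\pm M^{-1/2}$, so now $\delta_2\le|t|/\beta$. Each square root in~\eqref{eq:Sigma} becomes $\max\{|\lambda_n|,s|z_n|\}$. This loses at most a factor $\sqrt2$, and nothing if $s=0$.

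\emph{Other predictors.} Let $\mC$ be invertible, and fix $\y=\mu(\X)+T\mC z$. For small $|t|$ these data are admissible, with $a=Tz+O(t)$ and $R_H=(1+\beta^2T^2)^{1/2}+O(t)$. By~\eqref{eq:id}, $d=t(T\Sigma+c_0)+O(t^2)$, where $c_0$ depends on neither $t$ nor $T$. The pairs with parameters $t$ and $-t$ give a predictor the same information. Their values of $\hat y_H(\x^*)$ differ by $2|t|\,|T\Sigma+c_0|+O(t^2)$, so the predictor misses one of them by at least half of this. Let $t\to0$, $T\to\infty$ and $M\to\infty$, in this order, and take the supremum over $z$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:sup}, \ref{thm:l2} and~\ref{thm:greedy}}\label{app:design}

For $\x\in D$, let $\mK'$ be the matrix $k_B+\alpha\mI$ on the $N+1$ locations $(\x,\X)$. Write $\lambda=\lambda_B(\x)$ and $s=\hat s_B(\x)$. If $\mK_B$ is invertible, then for $f'=(f_0,\bm f)\in\R\oplus\R^N$,
\begin{equation}\label{eq:adj}
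f'^\top\adj(\mK')f'=\det\mK_B\,\Big\{(f_0-\lambda^\top\bm f)^2+(s^2+\alpha)\,\bm f^\top\mK_B^{-1}\bm f\Big\}.
\end{equation}
This is block inversion when $s^2+\alpha>0$. It extends to $s^2+\alpha=0$ by continuity in the corner entry of $\mK'$.

\begin{proof}[Proof of Theorem~\ref{thm:sup}]
We use the standard exchange identities for determinants, as in~\cite{GE,OZ}.

Let $N\le r$. By~\eqref{eq:adj} with $f'=(0,\bm i_n)$, replacing $\x^{(n)}$ by $\x$ multiplies $\mathcal V$ by $\lambda_n^2+(s^2+\alpha)(\mK_B^{-1})_{nn}$. By assumption, this is at most one. Also, $z^\top\mK_Bz\le1$ implies $z_n^2\le(\mK_B^{-1})_{nn}$. Each term in~\eqref{eq:kappa} is therefore at most one.

Let $N>r$, and write $\tau_n=\tau(\x^{(n)})$. The same replacement multiplies $\mathcal V$ by
\[
\big(1+\tau(\x)^2\big)(1-\tau_n^2)+\big(\psi(\x)^\top\mJ^{-1}\psi(\x^{(n)})\big)^2\le1 .
\]
Sum over $n$ and use $\sum_n\tau_n^2=\tr(\mI-\alpha\mJ^{-1})\le r$. This gives $(1+\tau(\x)^2)(N-r)\le N$, that is, $N\tau(\x)^2\le\Theta(N,r)^2$. Lemma~\ref{lem:tau} bounds $\Lambda_B(\x)$, and Theorem~\ref{thm:main} gives the remaining assertions.
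\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l2}(a)]
We use the lower barrier of Batson, Spielman and Srivastava~\cite{BSS}, with equal weights and with the nugget as the initial matrix. The matrix $\mG$ is invertible because $\nu$ has support $D$. Put $v(\x)=\mG^{-1/2}\psi(\x)$, so that $\int vv^\top d\nu=\mI$. Put also
\[
t=\sqrt{Nr_\alpha}-r_\alpha\in(0,N),\qquad\varepsilon=r_\alpha/t,\qquad\eta=1/(1+\varepsilon).
\]
Call a symmetric matrix $A$ \emph{good} if $A\succ0$ and $\tr A^{-1}\le\varepsilon$. The matrix $\alpha\mG^{-1}+t\mI$ is good, since the trace of its inverse is $t^{-1}\sum_j\theta_j/(\theta_j+\alpha/t)$.

We claim that if $A$ is good, then $A-\eta\mI+v(\x)v(\x)^\top$ is good for some $\x$. Let $U=A^{-1}$ and $Z=(A-\eta\mI)^{-1}$. The latter is positive definite because $\eta\varepsilon<1$. We have $Z=U+\eta UZ$, and we put $\varsigma=\tr Z-\tr U=\eta\tr UZ$. By Cauchy--Schwarz, $\varsigma^2\le\eta^2\tr U\,\tr UZ^2\le\eta\tr UZ^2$. Hence
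\[
\tr Z^2=\tr UZ+\eta\tr UZ^2\ge(1+\varepsilon)\varsigma+\varsigma^2\ge\varsigma(1+\tr Z).
\]
Thus the $\nu$-average of $v^\top(Z^2-\varsigma Z)v$ is at least $\varsigma$. At a maximum of this function, the Sherman--Morrison formula gives
\[
\tr(Z^{-1}+vv^\top)^{-1}=\tr Z-\frac{v^\top Z^2v}{1+v^\top Zv}\le\tr Z-\varsigma\le\varepsilon ,
\]
which proves the claim.

After $N$ such steps,
\[
\mG^{-1/2}\mJ\mG^{-1/2}\succ(N\eta-t)\mI=(\sqrt N-\sqrt{r_\alpha})^2\,\mI .
\]
The components of $v$ are orthonormal, so $|\phi(v)|\le1$ for every functional of norm at most one. For these functionals $\tau(\phi)\le c/\sqrt N$. By Lemma~\ref{lem:tau}, $\Lambda_B^*\le c$, and~\eqref{eq:norm} gives the first estimate.

For model data, let $\zeta=(M-1)^{-1/2}\sum_{m=1}^M\omega_m(u_H^m-u_B^m)$, so that $e_0\cdot\omega=\phi(\zeta)$. Since $Q$ does not depend on $\phi$, inequality~\eqref{eq:Q} gives $\|\hat y_H-\hat y_B\|\le\|\zeta\|+cQ/\sqrt N$. By~\eqref{eq:cov}, $\E\|\zeta\|^2\le\beta^2\delta_1^2$ and $\alpha\E aa^\top\preceq\mI$, and also $\E Q^2\le2\sum_n|e_n|^2\le2N\beta^2\delta_2^2$. Minkowski's inequality gives the second estimate.
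\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l2}(b)]
The first inequality follows from the definition of $\cE$. Almost surely $\mK_B$ is invertible. Lemmas~\ref{lem:id} and~\ref{lem:key}, applied to evaluation at $\x$, then give
\[
|d|\le|\omega|\Big(\Big|e_0-\sum_n\lambda_ne_n\Big|+s\Big|\sum_nz_ne_n\Big|\Big).
\]
Since $(z^\top\bm f)^2\le\bm f^\top\mK_B^{-1}\bm f$ for all $\bm f$, it follows that
\begin{equation}\label{eq:W}
\cE(\x)^2\le\frac2M\sum_mW(u_H^m-u_B^m),\qquad
W(f)=\big(f(\x)-\lambda^\top f(\X)\big)^2+s^2f(\X)^\top\mK_B^{-1}f(\X).
\end{equation}
By~\eqref{eq:adj} with $f'=(f(\x),f(\X))$,
\begin{equation}\label{eq:det}
W(f)\det\mK_B\le f'^\top\adj(\mK')f'=\det(\mK'+f'f'^\top)-\det\mK' .
\end{equation}
The right side is nonnegative also where $\mK_B$ is singular.

For a positive semidefinite kernel $k$ of finite rank, let $\mathsf e_j(k)$ be the $j$th elementary symmetric function of its eigenvalues on $L^2(\nu)$. The Cauchy--Binet formula gives $\int\det(k(\x_i,\x_l))_{i,l\le j}\,d\nu^{\otimes j}=j!\,\mathsf e_j(k)$. Expanding in principal minors, we obtain
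\[
Z_n(k):=\int\det\big((k(\x_i,\x_l))_{i,l\le n}+\alpha\mI\big)\,d\nu^{\otimes n}=\sum_{j=0}^n\frac{n!}{(n-j)!}\,\alpha^{n-j}\,\mathsf e_j(k).
\]
Next,
\[
\mathsf e_j(k+f\otimes f)-\mathsf e_j(k)\le\|f\|^2\,\mathsf e_{j-1}(k).
\]
To see this for $f\ne0$, use an orthonormal basis that begins with $f/\|f\|$. The difference is $\|f\|^2$ times the sum of those principal minors of $k$ of order $j-1$ that omit the first index, and all principal minors are nonnegative. Consequently,
\[
Z_{N+1}(k_B+f\otimes f)-Z_{N+1}(k_B)\le(N+1)\|f\|^2Z_N(k_B).
\]
Integrate~\eqref{eq:det} over $(\x,\X)$ and divide by $Z_N(k_B)>0$. This gives $\E_{\X}\int W(f)\,d\nu\le(N+1)\|f\|^2$, and~\eqref{eq:W} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
We use the information gain argument of~\cite{SKKS}. By Lemma~\ref{lem:tau}, each adaptive step maximizes $\tau$, and it multiplies $\det\mJ$ by $1+\max_{\x}\tau(\x)^2$. This maximum does not increase as locations are added; let $\tau_*^2$ be its final value. Before the adaptive steps, $\det\mJ\ge\alpha^r$. After them, $\det\mJ\le(\alpha+N\Delta_B^2/r)^r\le\alpha^r\exp(\ell)$, by the arithmetic--geometric mean inequality and $r\le M_H$. Hence
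\[
\tau_*^2\le\exp(\ell/N_1)-1\le2\ell/N_1\le4\ell/N ,
\]
and Lemma~\ref{lem:tau} gives $\Lambda_B(\x)\le2\sqrt\ell$.
\end{proof}

\end{document}
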